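# Cross-Validation for Convex Regression under Arbitrary Covariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leave-one-out cross-validation for regression with a convex penalty, in any dimension and under an arbitrary covariate distribution. For nonsmooth estimators such as the lasso, existing guarantees in the overfitting regime rest on Gaussian-type covariates, strong convexity, or assumed stability. We show that noise in the response can replace these conditions. We first prove an out-of-sample stability inequality for all convex losses and penalties. For least squares, we then bound the error of cross-validation by a constant times the observed fraction of training residuals of size at most $\varepsilon$, plus a remainder of order $n^{-1/2}(1+1/\varepsilon)$ when the prediction risk is bounded. A version of this bound holds along the whole regularization path. For the lasso at penalty level of order $\sqrt n$, with $p=o(n^{3/2})$ standardized features and generic penalty weights near one, we obtain consistency for every covariate distribution, with no sparsity or eigenvalue condition. Finally, we show that the dependence on the fraction of small residuals is optimal up to a constant, and that the noise condition cannot be dropped.

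## 1 Introduction

Cross-validation [27] is the standard way to estimate the prediction error of a regression method and to choose its tuning parameter. It is routinely applied to convex-penalized estimators, including the lasso [29], nuclear-norm regression, trend filtering and kernel methods. In high dimensions, their training error can lie far below their test error, and cross-validation is often the only estimate available.

The theory is much narrower than this practice. Leave-one-out cross-validation averages the errors of $n$ refitted models, none of which is the deployed model. Classical guarantees bridge this gap through algorithmic stability [4, 7, 24], but the lasso is not uniformly stable [32]. Analyses of its overfitting regime instead use Gaussian covariates, often with an added ridge term [20, 33]. Real covariates may be discrete, heavy-tailed or nearly collinear, which raises two questions. Does cross-validation estimate the error of the fitted model under every covariate distribution? Does it remain accurate after the penalty level is chosen from the data?

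In this paper, we answer both questions for penalized least squares with noisy responses. Under a weak growth condition on the risk, the answer is yes unless the fit nearly interpolates a nonvanishing fraction of the sample. This exception is real, and it can be detected from the training residuals.

The difficulty is that convexity controls a fit only at its training points. Transferring this control to a new point normally requires comparing empirical and population norms, which is where covariate assumptions enter. We avoid this comparison. Adding a test point to the sample cannot reverse the sign of its residual, and once added, it is exchangeable with the training points. In-sample stability therefore controls which side of the prediction a response falls on. When responses are noisy, these signs determine the prediction.

### 1.1 Our Contributions

We first establish stability for every convex loss and penalty. Theorem 3.1 bounds the probability that a fresh response separates the predictions made before and after deleting part of the sample. The bound involves neither the dimension nor the curvature of the penalty.

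We next treat least squares. Theorem 3.2 bounds the leave-one-out error in terms of the observed fraction of small residuals. Theorem 3.3 makes this bound uniform over a continuum of penalty levels, which yields an oracle inequality for the estimator refitted on the full sample.

We then specialize to the lasso. Theorem 3.4 proves consistency for every standardized covariate distribution in two regimes. The first allows any number of features, provided $o(n)$ are selected. The second places no restriction on the selected set and allows $p=o(n^{3/2})$ at the usual penalty level, for generic penalty weights. To our knowledge, these are the first leave-one-out guarantees for an overfitting lasso that restrict the covariates only through their normalization.

Finally, Theorem 3.5 constructs a strictly convex penalty for which interpolating a fraction $\gamma$ of the sample causes an error of order $\gamma$. It also gives a failure without interpolation when responses are noiseless.

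### 1.2 Related Work

**Stability and Cross-Validation.** Rogers and Wagner [24], Devroye and Wagner [7], Kearns and Ron [12], and Bousquet and Elisseeff [4] derived leave-one-out bounds from stability. Our Lemma 4.2 is a variance calculation of this kind, in the form used in [11, 13]. A recent high-dimensional treatment is [1]. Liang and Barber [15] used separate in-sample and out-of-sample stability assumptions for predictive inference, and Soloff, Barber and Willett [25] enforced stability by bagging. We derive out-of-sample stability for the original estimator.

**Cross-Validation in High Dimensions.** Homrighausen and McDonald [10] analyzed leave-one-out tuning of the lasso in fixed dimension. Chetverikov, Liao and Chernozhukov [6] treated sparse models with a fixed number of folds. In the proportional regime, Patil et al. [21] proved uniform consistency for ridge regression, and Miolane and Montanari [20] analyzed $k$-fold tuning of the lasso under Gaussian design. Rahnama Rad, Zhou and Maleki [22] and Zou et al. [33] obtained error of order $n^{-1/2}$ under Gaussian covariates and curvature conditions. Bellec [2] estimated the risk for general convex penalties under Gaussian design, and [3, 16] study approximate leave-one-out formulas for nonsmooth penalties. Our rates are slower than $n^{-1/2}$, but they hold for arbitrary covariates.

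**Residual Signs and Randomized Penalties.** The residual of a test point after it is added to the sample is the score of full conformal prediction [31], studied for the lasso by Lei [14]. Gibbs, Cherian and Candès [9, Proposition 3.1] related leave-one-out residual signs to dual variables in quantile regression, and Lemma 4.1(c) is that relation for a general convex loss. Random lasso weights appear in Meinshausen and Bühlmann [19], and our use of them is related to objective perturbation [5]. The integration by parts is Stein's [17], and Lemma B.1 is a two-coordinate analogue of the unique-sink property of complementarity problems [26, 28].

Section 2 fixes the setting, and Section 3 states the results. Section 4 derives them from lemmas proved in the appendices, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

Let $Z=(X,Y),Z_1,Z_2,\ldots$ be independent with law $P$ on $\mathcal X\times\mathbb R$. Write $P_x$ for the conditional law of $Y$ given $X=x$, and $F_x$ for its distribution function. Put $D_j=(Z_1,\ldots,Z_j)$. For a finite sample $A$, we write $A+z$ and $A-i$ for adding and deleting a point.

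Given a function class $\mathcal F$, a training loss $\ell$, a penalty $R$ and $\lambda>0$, define

$$
J_A(f)=\sum_{i\in A}\ell(y_i-f(x_i))+\lambda R(f),\qquad V(A)=\min_{f\in\mathcal F}J_A(f),
$$

and let $f_A$ be a minimizer. The sum is not normalized, and $\lambda$ is held fixed when points are added or deleted. *Least squares* means $\ell(r)=r^2$. We write $|\cdot|$ for the Euclidean norm.

### 2.2 Cross-Validation and Small Residuals

Fix $n\ge2$ and a test loss $L(u,z)\in[0,1]$. The prediction error and its leave-one-out estimate are

$$
\mathrm{Err}=\mathbb E[L(f_{D_n}(X),Z)\mid D_n],\qquad
\mathrm{CV}=\frac1n\sum_{i=1}^nL(f_{D_n-i}(X_i),Z_i).
$$

Our bounds involve the fraction of small residuals and the increments of the optimal value:

$$
\widehat\gamma(\varepsilon)=\frac1n\#\{i\le n:|Y_i-f_{D_n}(X_i)|\le\varepsilon\},\qquad
\kappa_j=\mathbb EV(D_{j+1})-\mathbb EV(D_j).
$$

### 2.3 Main Assumptions

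**Assumption 1.** The class $\mathcal F$ is a convex set of measurable functions containing $0$. The maps $R:\mathcal F\to[0,\infty)$ and $\ell:\mathbb R\to[0,\infty)$ are convex, $R(0)=\ell(0)=0$, and $\mathbb E\ell(Y)<\infty$. A minimizer $f_A$ exists and is selected without regard to the order of $A$. Both $f_A(x)$ and $V(A)$ are jointly measurable in their arguments and in $\lambda$.

This assumption holds throughout. Minimizers need not be unique, and the selection rule is otherwise arbitrary. The second assumption asks that responses be noisy wherever the test loss varies.

**Assumption 2.** There is $K\ge1$ such that, for $P$-almost every $z=(x,y)$ and all $u<v$,

$$
|L(u,z)-L(v,z)|\le K\,P_x((u,v)).
$$

For example, suppose $Y\in[0,1]$ has conditional density at least $c$ on $[0,1]$. Then squared error, with predictions clipped to $[0,1]$, satisfies Assumption 2 with $K=2/c$. Corollary 3.2 covers unclipped squared error with Gaussian noise.

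The increments $\kappa_j$ are controlled by the following proposition, proved in Appendix A.1.

**Proposition 2.1.** *The following statements hold.*

1. $0\le\kappa_j\le\mathbb E\ell(Y-f_{D_j}(X))$.
2. $\sum_{j<N}\kappa_j\le N\,\mathbb E\ell(Y)$ *for every $N$.*
3. *For least squares,* $\kappa_j\le2\|Y\|_{L^2}\|Y-f_{D_j}(X)\|_{L^2}$.

Thus $\kappa_j$ is bounded whenever the prediction risk is bounded. It is also bounded at most sample sizes without any further condition.

## 3 Main Results

### 3.1 Stability of Convex Regression

For $1\le m\le n$, let

$$
b_{n,m}=\mathbb P\big\{(Y-f_{D_{n-m}}(X))(Y-f_{D_n}(X))<0\big\}.
$$

This is the expected distance between the two predictions, measured by the conditional probability of the open interval between them.

**Theorem 3.1.** *For every $P$, every $1\le m\le n$ and every $t>0$,*

$$
b_{n,m}\le\mathbb P\{\ell(Y_1-f_{D_{n+1}}(X_1))\le t\}
+\frac{\kappa_{n-m+1}+\cdots+\kappa_n}{(n-m+1)\,t}.
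$$

In particular, suppose the increments are bounded and the training losses do not accumulate at zero. Then $b_{n,m}\to0$ for every $m=o(n)$. This gives guarantees for cross-validation with any convex loss.

**Corollary 3.1.** *Under Assumption 2,*

$$
\|\mathrm{CV}-\mathrm{Err}\|_{L^2}\le\frac1{2\sqrt n}+\sqrt{Kb_{n-1,1}}+\sqrt{Kb_{n,1}}.
$$

*If $n=km$, the $k$-fold estimate satisfies* $\mathbb E|\mathrm{CV}_k-\mathrm{Err}|\le Kb_{n,m}+1/(2\sqrt m)$.

### 3.2 Accuracy of Leave-One-Out Cross-Validation

For least squares, the leading term can be made observable. Put $\kappa=\max\{\kappa_{n-1},\kappa_n\}$ and

$$
\Delta(\varepsilon)=\frac1{2\sqrt n}+\frac1\varepsilon\sqrt{\frac{\kappa}{n-1}}.
$$

**Theorem 3.2.** *Consider least squares under Assumption 2. For every $\varepsilon>0$, there is a random variable $\Xi\ge0$ such that, almost surely,*

$$
|\mathrm{CV}-\mathrm{Err}|\le K\widehat\gamma(\varepsilon)+\Xi,
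\qquad\text{and}\qquad\|\Xi\|_{L^2}\le4K\Delta(\varepsilon).
$$

When $\kappa$ is bounded, any threshold $\varepsilon\gg n^{-1/2}$ makes the remainder vanish. The theorem therefore covers fits whose training error tends to zero while their test error does not. Truncation gives the corresponding statement for ordinary squared error.

**Corollary 3.2.** *Consider least-squares problems in which $P,\mathcal F,R$ and $\lambda$ may vary with $n$. Suppose $Y=f^\star(X)+\xi$, where $\xi$ is independent of $X$ and has a fixed continuous positive density. Suppose also that $\mathbb E(Y-f_{D_j}(X))^4$ stays bounded for $j\in\{n-1,n\}$, and that $\mathbb E\widehat\gamma(\varepsilon_n)\to0$ for some $\varepsilon_n$ with $\sqrt n\,\varepsilon_n\to\infty$. Then*

$$
\frac1n\sum_{i=1}^n(Y_i-f_{D_n-i}(X_i))^2-\mathbb E[(Y-f_{D_n}(X))^2\mid D_n]\longrightarrow0\quad\text{in }L^1.
$$

### 3.3 Tuning along the Regularization Path

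Fix $0<\lambda_0<\lambda_1$ and set $\Lambda=\log(\lambda_1/\lambda_0)$. We now display the dependence on $\lambda$, and define $\Delta(\varepsilon)$ using the supremum of $\kappa$ over $[\lambda_0,\lambda_1]$.

**Theorem 3.3.** *Consider least squares under Assumption 2. For every $\varepsilon>0$, there is a random variable $\Xi^\star\ge0$ such that, almost surely and simultaneously for all $\lambda\in[\lambda_0,\lambda_1]$,*

$$
|\mathrm{CV}_\lambda-\mathrm{Err}_\lambda|\le K\widehat\gamma_\lambda(\varepsilon)+\Xi^\star.
$$

*Moreover,*

$$
\|\Xi^\star\|_{L^2}\le4K\left[\Delta(\varepsilon)^2+\frac{\sqrt{2\Lambda}\,\|Y\|_{L^2}}{\varepsilon}\Delta(\varepsilon)\right]^{1/2}.
$$

The bound applies to any data-dependent penalty level, including a minimizer of $\mathrm{CV}_\lambda$. If $\widehat\lambda$ instead minimizes $\mathrm{CV}_\lambda+K\widehat\gamma_\lambda(\varepsilon)$ to within $1/n$, applying the theorem at $\widehat\lambda$ and at $\lambda$ gives

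$$
\mathrm{Err}_{\widehat\lambda}\le\inf_{\lambda\in[\lambda_0,\lambda_1]}\big\{\mathrm{Err}_\lambda+2K\widehat\gamma_\lambda(\varepsilon)\big\}+2\Xi^\star+\frac1n.\tag{1}
$$

### 3.4 The Lasso

Let $X=(X^1,\ldots,X^p)$, $f(x)=x^\top\beta$ and $R(f)=\sum_jw_j|\beta_j|$. The ordinary lasso has $w_j=1$. By *generic weights of width* $\delta\in(0,1/2]$, we mean independent weights with density

$$
q(w)=\frac1\delta\cos^2\frac{\pi(w-1)}{2\delta},\qquad |w-1|\le\delta.
$$

They are drawn once, independently of the data, and used in every fit. This is the ordinary lasso after a slight rescaling of each feature. Minimizers are selected measurably in $w$.

**Theorem 3.4.** *Suppose Assumption 2 holds, every $P_x$ has a density bounded by $M$, $\mathbb EY^4\le1$, and $\mathbb E(X^j)^2\le1$ for all $j$. Let $0<\lambda\le n$.*

1. *For the ordinary lasso, with fitted coefficients $\widehat\beta$ and any $p$,*
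$$
\mathbb E|\mathrm{CV}-\mathrm{Err}|\le K\left[\frac{\mathbb E\|\widehat\beta\|_0}{n}+\frac2{\sqrt n}+\frac{11\sqrt M}{\lambda^{1/4}}\right].
$$
2. *For generic weights of width $\delta$, with the expectation also taken over the weights,*
$$
\mathbb E|\mathrm{CV}-\mathrm{Err}|\le K\left[\frac2{\sqrt n}+\frac{11}{\lambda^{1/4}}\Big(M+\frac{\pi\sqrt p}{\delta\lambda}\Big)^{1/2}\right].
$$

The second bound vanishes when $\lambda\to\infty$ and $p=o(\delta^2\lambda^3)$. By Markov's inequality, cross-validation is then consistent for all but a vanishing fraction of weight vectors. In our normalization, the usual penalty level in the proportional regime is $\lambda\asymp\sqrt n$. This allows $p=o(n^{3/2})$ for fixed $\delta$, or any $\delta\gg n^{-1/4}$ when $p\asymp n$. No linear model, sparsity or bound on the prediction risk is assumed.

Tuning is covered as well. Take $p=O(n)$, fixed $\delta$, $\lambda_0\asymp\sqrt n$, $\lambda_1=n$ and $\varepsilon=n^{-1/16}$. Combining (1) with Lemma 4.4 and (6) below gives

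$$
\mathbb E\,\mathrm{Err}_{\widehat\lambda}\le\inf_{\lambda\in[\lambda_0,\lambda_1]}\mathbb E\,\mathrm{Err}_\lambda+O\big(n^{-1/16}\log^{1/4}n\big).
$$

### 3.5 Necessity of the Conditions

In the next theorem, $L(u,z)=(y-u)^2/16$, with $u$ clipped to $[-1,3]$.

**Theorem 3.5.** *In each of the following cases, there is a least-squares problem with a strictly convex penalty and $\kappa\le16$ that has the stated properties.*

1. *Let $\gamma\in(0,1]$ and $(n-1)\gamma\ge10$. Assumption 2 holds with $K=2$, and $\mathbb E\widehat\gamma(\varepsilon)\le\gamma+\varepsilon/2$ for all $\varepsilon>0$, but $\mathbb E|\mathrm{CV}-\mathrm{Err}|\ge\gamma/20$.*
2. *Let $n\ge2$. The response is deterministic and $\widehat\gamma(1)=0$, but $\mathbb E|\mathrm{CV}-\mathrm{Err}|\ge1/4$.*

The first part shows that the leading term of Theorem 3.2 has the optimal order. The second shows that Assumption 2 cannot be omitted.

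## 4 Proof Outlines

### 4.1 Stability

The following deterministic lemma is proved in Appendix A.1.

**Lemma 4.1.** *For a sample $A$, put $r_i=y_i-f_A(x_i)$ and $e_i=y_i-f_{A-i}(x_i)$. There are subgradients $\eta_i\in\partial\ell(r_i)$ such that, for all $g\in\mathcal F$:*

(a) $\lambda\{R(g)-R(f_A)\}\ge\sum_i\eta_i\{g(x_i)-f_A(x_i)\}$.

(b) $J_A(g)-V(A)\ge\sum_iB_i(g)$, *where*
$$B_i(g)=\ell(y_i-g(x_i))-\ell(r_i)+\eta_i\{g(x_i)-f_A(x_i)\}\ge0.$$

(c) $\eta_ie_i\ge\eta_ir_i\ge\ell(r_i)$ *and* $V(A)-V(A-i)\le\eta_ie_i$.

Let $A\subseteq A'$, and use primes for the quantities attached to $A'$. Since losses are nonnegative, $J_A(f_{A'})\le V(A')$. Part (b) gives

$$
\sum_{i\in A}B_i(f_{A'})\le V(A')-V(A).\tag{2}
$$

Suppose $i\in A$ satisfies $e_ie_i'<0$ and $\ell(r_i')>0$. By (c) for $A'$, the numbers $r_i'$ and $e_i'$ have the same sign. By (c) for $A$, we then have $\eta_ir_i'\le0$. Hence

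$$
B_i(f_{A'})=\ell(r_i')+\{\eta_ir_i-\ell(r_i)\}-\eta_ir_i'\ge\ell(r_i').
$$

Together with (2), this yields

$$
\sum_{i\in A}\ell(r_i')\,\mathbf 1\{e_ie_i'<0\}\le V(A')-V(A).
$$

Take $A=D_{n-m}+Z$ and $A'=D_n+Z$. The $n-m+1$ summands are identically distributed, and the right side has mean $\kappa_{n-m+1}+\cdots+\kappa_n$. For the summand belonging to $Z$, the event $\{ee'<0\}$ is the one defining $b_{n,m}$. Therefore

$$
b_{n,m}\le\mathbb P\{\ell(r')\le t\}+t^{-1}\mathbb E[\ell(r')\mathbf 1\{ee'<0\}],
$$

which proves Theorem 3.1.

To pass to cross-validation, let $g(A,z)\in[0,1]$ be measurable and independent of the order of $A$. Write

$$
\widehat g=\frac1n\sum_ig(D_n-i,Z_i),\qquad\overline g=\mathbb E[g(D_n,Z)\mid D_n].
$$

The next lemma is proved in Appendix A.2.

**Lemma 4.2.** *With $d_j=\|g(D_j,Z)-g(D_{j-1},Z)\|_{L^2}$,*
$$
\|\widehat g-\overline g\|_{L^2}\le\frac1{2\sqrt n}+d_{n-1}+d_n.
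$$

Assumption 2 gives

$$
\mathbb E|L(f_{D_j}(X),Z)-L(f_{D_{j-m}}(X),Z)|\le Kb_{j,m}.
$$

For $g(A,z)=L(f_A(x),z)$, it follows that $d_j^2\le Kb_{j,1}$, which proves the first claim of Corollary 3.1. For the second claim, condition on the complement of a fold. The average loss on that fold has standard deviation at most $1/(2\sqrt m)$. Its conditional mean is within $Kb_{n,m}$ of $\mathrm{Err}$ in $L^1$. Averaging over folds completes the proof.

### 4.2 Leave-One-Out for Least Squares

For $z=(x,y)$, define the augmented residual

$$
\rho_A(z)=y-f_{A+z}(x).
$$

For least squares, $\eta_i=2r_i$ and $B_i(g)=(g(x_i)-f_A(x_i))^2$. Lemma 4.1(c) shows that a nonzero $\rho_A(z)$ has the same sign as $y-f_A(x)$. Applying (2) to $D_{j-1}+Z\subset D_j+Z$ and using exchangeability gives

$$
\mathbb E\big(\rho_{D_j}(Z)-\rho_{D_{j-1}}(Z)\big)^2\le\kappa_j/j.\tag{3}
$$

We now approximate the test loss by a Lipschitz functional of $\rho_A$. Define

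$$
h(v,z)=\min\Big\{1,\ \inf_{u\in\mathbb Q}\big[L(u,z)+K|v-F_x(u)|\big]\Big\}.
$$

This function is measurable and $K$-Lipschitz in $v$. Assumption 2 and the right continuity of $F_x$ imply $h(F_x(u),z)=L(u,z)$ for every real $u$.

Let $\phi(r)$ be $1/2-r/(2\varepsilon)$ clipped to $[0,1]$, and let $\chi(r)=\frac12(1-|r|/\varepsilon)_+$. Both functions are $1/(2\varepsilon)$-Lipschitz. The sign property gives

$$
\big|\mathbf 1\{y\le f_A(x)\}-\phi(\rho_A(x,y))\big|=\chi(\rho_A(x,y)).\tag{4}
$$

Introduce three functions with values in $[0,1]$:

$$
\begin{aligned}
g_1(A,z)&=\frac1K\,h\Big(\int\phi(\rho_A(x,y'))\,P_x(\mathrm dy'),\,z\Big),\\
g_2(A,z)&=\int\chi(\rho_A(x,y'))\,P_x(\mathrm dy'),\\
g_3(A,z)&=\chi(\rho_A(z)).
\end{aligned}
$$

Integrating (4) against $P_x$ and using the Lipschitz property of $h$ shows that

$$
|L(f_A(x),z)-Kg_1(A,z)|\le Kg_2(A,z).
$$

Put $T_k=\widehat g_k-\overline g_k$. We have $\overline g_2=\overline g_3$. Moreover, $\rho_{D_n-i}(Z_i)$ is the $i$th training residual, so $2\widehat g_3\le\widehat\gamma(\varepsilon)$. Consequently,

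$$
\begin{aligned}
|\mathrm{CV}-\mathrm{Err}|&\le K\big(|T_1|+\widehat g_2+\overline g_2\big)\\
&=K\big(|T_1|+T_2-2T_3+2\widehat g_3\big)\\
&\le K\widehat\gamma(\varepsilon)+K\big(|T_1|+|T_2|+2|T_3|\big).
\end{aligned}\tag{5}
$$

By (3) and Jensen's inequality, each $g_k$ has $d_j\le\sqrt{\kappa_j/j}/(2\varepsilon)$. Lemma 4.2 gives $\|T_k\|_{L^2}\le\Delta(\varepsilon)$. Taking $\Xi$ to be the last term of (5) proves Theorem 3.2.

For Corollary 3.2, fix $\tau>0$ and use

$$
L_\tau(u,z)=\tau^{-2}\min\{(y-u)^2,\tau^2\}\,\mathbf 1\{|y-f^\star(x)|\le\tau\}.
$$

This loss is $2/\tau$-Lipschitz in $u$ and varies only where $|u-f^\star(x)|\le2\tau$. The noise density is bounded below on $[-2\tau,2\tau]$, so Assumption 2 holds with $K$ independent of $n$. Proposition 2.1(1) bounds $\kappa$, and Theorem 3.2 gives $L^1$ convergence for $L_\tau$. If $e=Y-f_{D_j}(X)$, the expected error from replacing $e^2$ by $\tau^2L_\tau$ is at most

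$$
\tau^{-2}\mathbb Ee^4+\big(\mathbb Ee^4\,\mathbb P\{|\xi|>\tau\}\big)^{1/2}.
$$

Letting $n\to\infty$ and then $\tau\to\infty$ proves the corollary.

### 4.3 Uniformity in the Penalty Level

The following lemma, proved in Appendix A.2, bounds the energy of the residual path.

**Lemma 4.3.** *Fix a sample with response vector $y$, and let $r(s)$ be its least-squares residual vector at $\lambda=e^s$. Then $r$ is Lipschitz and $\int_{\mathbb R}|\dot r(s)|^2\,\mathrm ds\le|y|^2/2$.*

Apply the lemma to $D_j+Z$. Exchangeability gives

$$
\mathbb E\int\dot\rho_{D_j}(Z)^2\,\mathrm ds\le\tfrac12\mathbb EY^2.
$$

By Fubini's theorem and Jensen's inequality, each $g_k(D_j,Z)$ is almost surely absolutely continuous in $s$, with

$$
\mathbb E\int\dot g_k(D_j,Z)^2\,\mathrm ds\le\frac{\mathbb EY^2}{8\varepsilon^2}.
$$

The same holds for the averages $\widehat g_k$ and $\overline g_k$. Hence $\mathbb E\int\dot T_k^2\,\mathrm ds\le\mathbb EY^2/(2\varepsilon^2)$.

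On an interval of length $\Lambda$, every absolutely continuous function $T$ satisfies

$$
\sup T^2\le\frac1\Lambda\int T^2+2\int|T\dot T|.
$$

Since $\mathbb ET_k(s)^2\le\Delta(\varepsilon)^2$ for each $s$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\sup_sT_k(s)^2\le\Delta(\varepsilon)^2+\sqrt{2\Lambda}\,\|Y\|_{L^2}\Delta(\varepsilon)/\varepsilon.
$$

Inequality (5) holds for all $\lambda$ at once. Taking the supremum of its last term proves Theorem 3.3.

### 4.4 The Lasso

It remains to bound $\widehat\gamma$ and $\kappa$ without using the geometry of the covariates. The next lemma is proved in Appendix A.3.

**Lemma 4.4.** *Suppose every $P_x$ has a density bounded by $M$. For the ordinary lasso,*
$$
\mathbb E\widehat\gamma(\varepsilon)\le2M\varepsilon+\mathbb E\|\widehat\beta\|_0/n.
$$
*For generic weights of width $\delta$,*
$$
\mathbb E\widehat\gamma(\varepsilon)\le2\varepsilon\Big(M+\frac{\pi\,\mathbb E|X|}{\delta\lambda}\Big).
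$$

Condition on the weights, which are at least $1/2$. Comparison with $\beta=0$ shows that the coefficients fitted to $D_j$ have $\ell_1$ norm at most $2\sum_{i\le j}Y_i^2/\lambda$. For fixed $\beta$, Minkowski's inequality gives $\|X^\top\beta\|_{L^2}\le\|\beta\|_1$. Since $\mathbb EY^4\le1$, we obtain $\|f_{D_j}(X)\|_{L^2}\le2j/\lambda$. Proposition 2.1(3) and $\lambda\le n$ now imply

$$
\kappa\le2+\frac{4n}\lambda,\qquad\frac\kappa{n-1}\le\frac{12}\lambda.\tag{6}
$$

Set $B=M$ for the ordinary lasso and $B=M+\pi\sqrt p/(\delta\lambda)$ for generic weights. Apart from the term $K\,\mathbb E\|\widehat\beta\|_0/n$ in the first case, Theorem 3.2 and Lemma 4.4 bound the expected error by

$$
K\Big[2B\varepsilon+\frac2{\sqrt n}+\frac4\varepsilon\sqrt{12/\lambda}\Big].
$$

Minimizing over $\varepsilon$ and using $4\sqrt2\cdot12^{1/4}<11$ proves Theorem 3.4.

### 4.5 Lower Bounds

We use a convex penalty whose out-of-sample prediction oscillates with the data. It is constructed in Appendix A.4.

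**Lemma 4.5.** *Let $\mathcal X=\{0,\ldots,N\}$, let $c>1$, and let $\mathcal F$ consist of the functions with values in $[-1,c]$ and $f(0)=0$. There is a strictly convex penalty satisfying Assumption 1 with the following property. Suppose all responses in $A$ are at least $-1$ and its nonzero covariates are distinct. Then, at every nonzero $x$ absent from $A$, the least-squares fit satisfies*
$$
\lim_{\lambda\downarrow0}f_A(x)=\sin\Big(\pi\sum_{i\in A:\,x_i\ne0}(\min\{y_i,c\}-1)_+\Big).
$$

For part 1 of Theorem 3.5, take $c=3$. Let $X=0$ with probability $1-\gamma$, and otherwise let $X$ be uniform on $\{1,\ldots,N\}$. Let $Y$ be independent of $X$ and uniform on $[-1,3]$. Then Assumption 2 holds with $K=2$, and Proposition 2.1(1) gives $\kappa\le16$. Points with $X_i=0$ have residual $Y_i$, so $\mathbb E\widehat\gamma(\varepsilon)\le\gamma+\varepsilon/2$.

Put

$$
\theta_i=\pi(Y_i-1)_+\mathbf 1\{X_i\ne0\},\qquad
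G=\sin\sum_{i=1}^n\theta_i,\qquad G_1=\sin\sum_{i=2}^n\theta_i.
$$

Since $|G|\le1$ and $G$ is symmetric in the sample,

$$
\mathbb E|\mathrm{CV}-\mathrm{Err}|\ge\mathbb E\big[G\{L(f_{D_n-1}(X_1),Z_1)-L(f_{D_n}(X),Z)\}\big].
$$

Two nonzero covariates among $X,X_1,\ldots,X_n$ coincide with probability at most $n^2/N$. By Lemma 4.5, taking $N$ large and then $\lambda$ small makes the right side arbitrarily close to

$$
I=\tfrac1{16}\mathbb E\Big[G\big\{(Y_1-G_1\mathbf 1\{X_1\ne0\})^2-(Y-G\mathbf 1\{X\ne0\})^2\big\}\Big].
$$

Let $\mathcal E$ be the event that $\theta_i>0$ for some $2\le i\le n$. Then $\mathbb P(\mathcal E^c)=(1-\gamma/2)^{n-1}\le e^{-5}$. Given $\mathcal E$, the phase $\sum_{i\ge2}\theta_i$ is uniform modulo $2\pi$ and independent of $(Z_1,Z)$. Terms of odd degree in $(G,G_1)$ therefore have conditional mean zero. Averaging over the phase sends $GG_1$ to $\frac12\cos\theta_1$ and $G^2$ to $\frac12$. The contribution of $\mathcal E$ to $I$ is thus

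$$
\frac{\gamma\,\mathbb P(\mathcal E)}{16}\Big(\mathbb EY-\mathbb E\big[Y\cos(\pi(Y-1)_+)\big]\Big)=\frac{\gamma\,\mathbb P(\mathcal E)}{16}.
$$

Here we used $\mathbb EY=1$ and $\int_{-1}^1y\,\mathrm dy=\int_0^2(1+v)\cos(\pi v)\,\mathrm dv=0$. On $\mathcal E^c$, we have $G=0$ unless $X_1\ne0$, so this event contributes at least $-\gamma e^{-5}$. Hence

$$
I\ge\gamma\big\{(1-e^{-5})/16-e^{-5}\big\}>\gamma/20.
$$

For part 2, take $c=3/2$, $Y=3$, and $X$ uniform on $\{1,\ldots,N\}$. Every residual is at least $3/2$, and again $\kappa\le16$. The limiting leave-one-out and full-sample predictions are $\sin(\pi(n-1)/2)$ and $\sin(\pi n/2)$. One is $0$ and the other is $\pm1$, so their test losses differ by at least $5/16$. Taking $N$ large and then $\lambda$ small completes the proof.

## 5 Conclusions

We have shown that response noise converts the in-sample stability of convex regression into out-of-sample stability. For least squares, this gives guarantees for leave-one-out cross-validation under arbitrary covariate distributions, uniformly along the regularization path. Their leading term is observable and has the optimal order. For the lasso, generic weights make this term vanish throughout the proportional regime.

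Three limitations remain. We do not claim that the remainder rates are optimal. For the lasso with exactly equal weights and of order $n$ selected variables, our guarantee is the data-dependent bound rather than unconditional consistency. Finally, Assumption 2 excludes binary responses, so classification requires another argument.

## A Proofs of Supporting Results in Section 4

### A.1 Proofs of Lemma 4.1 and Proposition 2.1

*Proof of Lemma 4.1.* For $u\in\mathbb R^A$, define

$$
\overline R(u)=\inf\{\lambda R(f):f\in\mathcal F,\ f(x_i)=u_i\text{ for all }i\},
$$

with $\inf\varnothing=\infty$. This is a proper convex function. The vector $\widehat u$ of fitted values minimizes $\overline R(u)+\sum_i\ell(y_i-u_i)$, and $\overline R(\widehat u)=\lambda R(f_A)$.

Subdifferentials add for the sum of a proper convex function and an everywhere finite convex function [23, Theorem 23.8]. Hence there is $\eta\in\partial\overline R(\widehat u)$ with $\eta_i\in\partial\ell(r_i)$. This gives (a), and adding the loss differences gives (b).

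Adding only the loss differences with index different from $i$ gives

$$
J_{A-i}(g)-J_{A-i}(f_A)\ge\sum_{k\ne i}B_k(g)+\eta_i\{g(x_i)-f_A(x_i)\}.
$$

At $g=f_{A-i}$, we obtain

$$
0\le J_{A-i}(f_A)-V(A-i)\le\eta_i(e_i-r_i).
$$

The subgradient inequality and $\ell(0)=0$ give $\ell(r_i)\le\eta_ir_i$. Since $V(A)=J_{A-i}(f_A)+\ell(r_i)$, both claims in (c) follow. ∎

*Proof of Proposition 2.1.* Part 1 follows from $V(A)\le V(A+z)\le J_{A+z}(f_A)$. Part 2 follows by telescoping, since $V(\varnothing)=0$ and $V(D_N)\le J_{D_N}(0)$.

For part 3, Lemma 4.1(c) gives

$$
\kappa_j\le2\,\mathbb E\big[(Y-f_{D_j+Z}(X))(Y-f_{D_j}(X))\big].
$$

Comparison with $f=0$ bounds the residual sum of squares by the sum of squared responses. By exchangeability, the first factor has $L^2$ norm at most $\|Y\|_{L^2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Write $Pg(A)=\int g(A,z)\,P(\mathrm dz)$ and

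$$
\xi_i=g(D_n-i,Z_i)-Pg(D_n-i).
$$

Then $\mathbb E[\xi_i\mid D_n-i]=0$ and $\mathbb E\xi_i^2\le1/4$. With $A=(Z_3,\ldots,Z_n)$, put $\xi_i'=g(A,Z_i)-Pg(A)$ for $i=1,2$. Integrating over $Z_1$ or $Z_2$ shows that $\xi_1\xi_2'$, $\xi_1'\xi_2$ and $\xi_1'\xi_2'$ have mean zero. Centering does not increase second moments, so

$$
\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le d_{n-1}^2.
$$

Thus $\|n^{-1}\sum_i\xi_i\|_{L^2}\le1/(2\sqrt n)+d_{n-1}$. Finally, Jensen's inequality gives $\|Pg(D_n-i)-Pg(D_n)\|_{L^2}\le d_n$ for each $i$. ∎

*Proof of Lemma 4.3.* Let $r,r'$ be the residual vectors at $\lambda=e^s<\lambda'=e^{s'}$. Apply Lemma 4.1(a) to each fit, with the other as $g$, and eliminate the penalties. This gives $\langle\lambda'r-\lambda r',r'-r\rangle\ge0$, or equivalently

$$
|r'-r|^2\le\frac{\lambda'-\lambda}{\lambda'+\lambda}\big(|r'|^2-|r|^2\big).
$$

The fraction equals $\tanh((s'-s)/2)$, which is at most $(s'-s)/2$. Since $|r|,|r'|\le|y|$, it follows that $|r'-r|\le(s'-s)|y|$. At points of differentiability, the same display gives $|\dot r|^2\le\frac12\frac{\mathrm d}{\mathrm ds}|r|^2$. Integration proves the lemma. ∎

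### A.3 Proof of Lemma 4.4

*Ordinary lasso.* Fix the covariates. For two response vectors $y,y'$, Lemma 4.1(a) gives the firm nonexpansiveness inequality [18]

$$
|r-r'|^2\le\langle r-r',y-y'\rangle.
$$

Hence $r_i$ is nondecreasing and $1$-Lipschitz in $y_i$. Put $H_i=1-\partial r_i/\partial y_i\in[0,1]$. Then

$$
\mathbf 1\{|r_i|\le\varepsilon\}\le H_i+\mathbf 1\{|r_i|\le\varepsilon\}\frac{\partial r_i}{\partial y_i}.
$$

The Lebesgue integral of the last term over $y_i$ is at most $2\varepsilon$, so its expectation is at most $2M\varepsilon$.

For any design and almost every response vector, the divergence $\sum_iH_i$ of the lasso fit equals the rank of the active columns of any solution [30]. It is therefore at most $\|\widehat\beta\|_0$ almost surely. Averaging over $i$ proves the first claim.

*Generic weights.* **Step 1: A linear tilt.** Add $\mu|\beta|^2$ to the objective, with $\mu>0$. Fix a sample $A$ of size $n-1$ and a test covariate $x$. Let $\beta(a,w)$ minimize

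$$
\sum_{i\in A}(y_i-x_i^\top\beta)^2+\mu|\beta|^2-2a\,x^\top\beta+\lambda\sum_jw_j|\beta_j|,
$$

and put $t(a,w)=x^\top\beta(a,w)$. Strong convexity makes $\beta(a,w)$ Lipschitz.

Let $\zeta_j\in\{-1,0,1\}$ be the sign of coordinate $j$ of the minimizer when $w_j$ is replaced by $0$. It does not depend on $w_j$. Adding a multiple of $|\beta_j|$ to a strictly convex function of $\beta_j$ moves its minimizer toward zero without crossing zero. Minimizing out the other coordinates therefore shows that $\beta_j(a,w)$ has sign $\zeta_j$ whenever it is nonzero.

As for the lasso path [8], the optimality conditions divide the $(a,w)$ space into finitely many polyhedral regions with constant sign vector. On a region with support $S$,

$$
\beta_S=C_S^{-1}\Big(\sum_{i\in A}y_ix_i^S+a\,x^S-\frac\lambda2(w_j\zeta_j)_{j\in S}\Big),
\qquad C_S=\mu I+\sum_{i\in A}x_i^S(x_i^S)^\top.
$$

It follows that $t$ is nondecreasing in $a$ and that, almost everywhere,

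$$
\partial_at=-\frac2\lambda\sum_{j=1}^px^j\zeta_j\,\partial_{w_j}t.\tag{7}
$$

Suppose adding $(x,y)$ to $A$ produces residual $\rho$. The augmented fit then satisfies the optimality conditions of the tilted problem with $a=\rho$, so $y=\rho+t(\rho,w)$. Consequently,

$$
P_x\{|\rho|\le\varepsilon\}\le2M\varepsilon+F_x(t(\varepsilon,w))-F_x(t(-\varepsilon,w)).\tag{8}
$$

**Step 2: Integration by parts in the weights.** Let $\psi_j=q'(w_j)/q(w_j)$. Direct integration gives $\mathbb E\psi_j=0$ and $\mathbb E\psi_j^2=\pi^2/\delta^2$.

Fix $a$ and $j\ne k$, and condition on all weights except $w_j,w_k$. Then $\zeta_j$ depends only on $w_k$, and $\zeta_k$ only on $w_j$. Under this conditioning,

$$
\mathbb E[\zeta_j\psi_j\zeta_k\psi_k]=\mathbb E[\zeta_j\psi_k]\,\mathbb E[\zeta_k\psi_j].
$$

By Lemma B.1, one of the two signs is constant, so this product vanishes. Thus

$$
\mathbb E_w\Big(\sum_jx^j\zeta_j\psi_j\Big)^2\le\pi^2|x|^2/\delta^2.
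$$

Let $F:\mathbb R\to[0,1]$ be smooth with bounded derivative. Use (7) and integrate by parts in each $w_j$. The boundary terms vanish because $q(1\pm\delta)=0$. For almost every $a$,

$$
\mathbb E_w\,\partial_aF(t)
=\frac2\lambda\,\mathbb E_w\Big[\big(F(t)-\tfrac12\big)\sum_jx^j\zeta_j\psi_j\Big]
\le\frac{\pi|x|}{\delta\lambda}.
$$

Integrate over $a\in[-\varepsilon,\varepsilon]$, and approximate $F_x$ uniformly by such functions. Averaging (8) over $w$, $A$ and $x$ proves the claimed bound for every $\mu>0$.

**Step 3: Removing the ridge term.** Let $r^\mu$ and $r$ be the residual vectors with and without the ridge term, and let $\widehat\beta$ be a solution without it. Lemma 4.1(b) gives $|r^\mu-r|^2\le\mu|\widehat\beta|^2\to0$. Apply Fatou's lemma to the bound at a threshold $\varepsilon'>\varepsilon$, and then let $\varepsilon'\downarrow\varepsilon$. ∎

### A.4 Proof of Lemma 4.5

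For $f\in\mathcal F$ and $v\ge0$, define

$$
\Psi(f)=\sum_{x=1}^N(f(x)-1)_+,\qquad
\Gamma(f,v)=C(v+v^2)+\sum_{x=1}^N\{f(x)-\sin(\pi v)\}^2.
$$

The Hessian of $\Gamma$ has block $2I$ in $f$ and bounded mixed entries. Its last diagonal entry is $2C$ plus a term bounded independently of $C$. For sufficiently large $C$, the function $\Gamma$ is therefore jointly strictly convex. Enlarging $C$ also makes it increasing in $v$. Since $\Psi$ is convex, the penalty $R(f)=\Gamma(f,\Psi(f))$ is strictly convex. It is continuous and nonnegative, and $R(0)=0$.

The unpenalized least-squares minimizers are the functions with $f(x_i)=\min\{y_i,c\}$ at every nonzero sampled covariate. Each satisfies

$$
\Psi(f)\ge v_A:=\sum_{i:\,x_i\ne0}(\min\{y_i,c\}-1)_+,
$$

and hence $R(f)\ge\Gamma(f,v_A)$. Among these functions, $\Gamma(f,v_A)$ is uniquely minimized by the function $f^\circ$ equal to $\sin(\pi v_A)$ at all unsampled nonzero points. These values are at most $1$, so $\Psi(f^\circ)=v_A$. Thus $f^\circ$ uniquely minimizes $R$ among the least-squares minimizers.

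Finally, $J_A(f_A)\le J_A(f^\circ)$ implies that $R(f_A)\le R(f^\circ)$ and that the excess squared error of $f_A$ is at most $\lambda R(f^\circ)$. Every limit point of $f_A$ as $\lambda\downarrow0$ therefore equals $f^\circ$. Compactness of $\mathcal F$ completes the proof. ∎

## B Proofs of Technical Lemmas

**Lemma B.1.** *Let $Q:\mathbb R^p\to\mathbb R$ be differentiable and strongly convex. Fix $j\ne k$ and put $H(\beta)=Q(\beta)+\sum_{l\ne j,k}c_l|\beta_l|$, with $c_l\ge0$. For $c\ge0$, let $\zeta_j(c)$ be the sign of coordinate $j$ of the minimizer of $H+c|\beta_k|$. Define $\zeta_k(c)$ with the two indices exchanged. Then at least one of $\zeta_j,\zeta_k$ is constant on $[0,\infty)$.*

*Proof.* Suppose neither is constant. The minimizers depend continuously on $c$, so each sign vanishes somewhere. There are thus $c,c'\ge0$ such that the minimizer $u$ of $H+c|\beta_k|$ has $u_j=0$, and the minimizer $v$ of $H+c'|\beta_j|$ has $v_k=0$.

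Adding a nonnegative function that vanishes at a minimizer preserves that minimizer. Hence both $u$ and $v$ minimize $H+c|\beta_k|+c'|\beta_j|$. By uniqueness, $u=v$, so $u_j=u_k=0$.

Coordinate $j$ is unpenalized in the first problem, and coordinate $k$ in the second. Therefore $\partial_jQ(u)=\partial_kQ(u)=0$. It follows that $u$ satisfies the optimality conditions of $H+c''|\beta_k|$ for every $c''\ge0$. Thus $\zeta_j$ is identically zero, a contradiction. ∎
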